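# Near-Optimal Multidimensional K-Anonymity in O(n log n) Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Multidimensional k-anonymization divides a table into classes of at least $k$ tuples and publishes the attribute ranges of each class. The Mondrian algorithm does this in $O(n\log n)$ time, but its guarantee concerns only class sizes. Its ranges can be arbitrarily wider than necessary.

We show that the same asymptotic time suffices to come arbitrarily close to the minimum information loss. For a fixed number of numeric attributes and fixed $\varepsilon>0$, we give a deterministic $O(n\log n)$-time algorithm for the relaxed (overlapping) model whose normalized certainty penalty is at most $1+\varepsilon$ times optimal. Every class has at least $k$ tuples. The constant in the running time is very large, but does not depend on $k$.

Exact optimization is NP-hard with two attributes. In the strict (non-overlapping) model, with four attributes and duplicate tuples allowed, even approximation within $n^{1-\eta}$ is NP-hard for every $\eta>0$.

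## 1. Introduction

A data publisher who must guarantee k-anonymity wants to blur the data as little as possible. LeFevre, DeWitt and Ramakrishnan [16] introduced multidimensional partitioning for this purpose, along with the median-splitting algorithm known as Mondrian. They proved a constant-factor guarantee when the number of attributes and the number of copies of a tuple are bounded.

That guarantee measures how many tuples share a class, and says nothing about how far apart they are. Take $k=2$ and the values $0,\ \xi,\ 1,\ 1+\xi,\ 2,\ 2+\xi$. A median cut publishes two ranges of width 1, although three ranges of width $\xi$ suffice. Later work therefore measured the ranges themselves, usually by the *normalized certainty penalty* [11, 18]. The penalty can be minimized exactly for one attribute [11]. For $d$ attributes, the best ratios we know of are $O(d)$, $O(k)$ and $O(\log k)$, the last in time exponential in $k$ (Section 6).

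The main contribution of this paper is an approximation scheme for this problem. For fixed $d$ and $\varepsilon$, it has two advantages:

- Its information loss is within a factor $1+\varepsilon$ of the *best possible* over all groupings of the tuples, with no weakening of the privacy constraint.
- Its running time is $O(n\log n)$ *uniformly in* $k$, which is the bound for Mondrian.

The result is theoretical. The dependence on $d$ and $\varepsilon$ is far too large for practical use, and we report no experiments.

### 1.1. Basic Definitions

**Table** A table $T$ consists of $n$ tuples with numeric quasi-identifier values in $\mathbb R^d$. Different tuples may have the same values. We assume $n\ge k$.

**K-Partition** A k-partition is a partition of $T$ into *classes* of at least $k$ tuples. Each tuple is published as the bounding box of its class.

**Relaxed and Strict Models** The relaxed model of [16] permits every k-partition. The strict model requires the domain to be divided into disjoint regions, which we take to be products of intervals. The classes are then the tuple sets of the non-empty regions.

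### 1.2. The Quality Metric

Let $N$ be a norm on $\mathbb R^d$ that is monotone on nonnegative vectors. The *width* $w(S)$ of a set $S$ is $N$ applied to the side lengths of its bounding box. The *loss* of a k-partition is

$$L(\mathcal S)=\sum_{S\in\mathcal S}|S|\,w(S),$$

and $\mathrm{OPT}$ is the minimum loss over all k-partitions. When $N$ is a weighted sum, $L$ is the normalized certainty penalty. We charge unit time for arithmetic and comparisons on values, for evaluating $N$, and for operations on $O(\log n)$-bit words.

**Theorem 1** *Fix $d$ and $0<\varepsilon\le1$. There is a deterministic algorithm that, given $T$ and $k$, returns a k-partition of loss at most $(1+\varepsilon)\mathrm{OPT}$ in time $O(n\log n)$. The constant depends only on $d$ and $\varepsilon$.*

### 1.3. Paper Overview

We first show that neither the approximation nor the relaxed model can be dispensed with, unless P = NP (Section 2).

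The usual route to a geometric approximation scheme is a shifted quadtree. Here a class cut by a cell boundary may be very costly to repair, because its neighbors may have no tuples to spare. We build a different hierarchy, in which a class either is never cut far above its own scale or has each of its points near $2k$ points that stay together. Some near-optimal partition respects this hierarchy (Section 3).

Each node of the hierarchy then interacts with the rest of the table through a single number, the count of tuples it hands upward. Only $O(\log^2 k)$ cases for this number need to be kept (Section 4). We then apply the results to query workloads (Section 5) and discuss related and future work (Sections 6 and 7).

## 2. Optimal Multidimensional Partitioning

### 2.1. Spatial Representation

We view tuples as points. Distances, diameters and closed balls $B(x,t)$ are in the $\ell_\infty$ norm. After rescaling the axes, $N$ equals 1 on each coordinate vector. Then:

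- **(W1)** If $S'\subseteq S$, then $w(S')\le w(S)$.
- **(W2)** $\operatorname{diam}S\le w(S)\le d\operatorname{diam}S$.
- **(W3)** If each point of $S'$ is within distance $t$ of $S$, then $w(S')\le w(S)+2dt$.

By (W1), we can always split classes until their sizes lie in $[k,2k-1]$, without increasing the loss.

### 2.2. Hardness Results

**Theorem 2** *Let $k=3$, and let $N$ be the sum of the side lengths.*

*(a) For $d=2$, computing $\mathrm{OPT}$ is strongly NP-hard.*

*(b) For $d=4$ and every $\eta>0$, it is NP-hard to approximate the minimum loss in the strict model within a factor $n^{1-\eta}$, on tables that may contain duplicates.*

**Proof** It is NP-hard to decide whether a graph drawn as a subgraph of the integer grid, with polynomially bounded coordinates, can be partitioned into connected triples [5]. Scale the drawing by 4, and let $V$ be the set of lattice points on it. The grid graph induced by $V$ is the given graph with each edge subdivided three times. It contains no unit square.

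Subdivision does not change the answer. Suppose edge $uv$ becomes the path $u,a,b,c,v$. An unused edge corresponds to the triple $abc$. A triple $xuv$ corresponds to the two triples $xua$ and $bcv$, and symmetrically for a triple centered at $v$.

Any three or more points of $V$ have width at least 2, with equality exactly for connected triples. So $\mathrm{OPT}=2|V|$ if and only if the answer is yes. This proves (a).

For (b), map $(x,y)\in V$ to $(x,y,x,y)$. An *obstacle* is an integer point $(x,y,x',y')$ in the bounding box of the image with $|x-x'|+|y-y'|=3$. The bounding box of the image of $S\subseteq V$ contains an obstacle exactly when the planar width of $S$ is at least 3. The table consists of the image of $V$ and $m\ge3$ copies of each obstacle.

Suppose the answer is yes. A straight triple has no other lattice point in its planar box. A bent triple has one, which lies outside $V$ and in the box of no other triple. So the boxes are disjoint, and their images avoid the obstacles. Give each obstacle its own region, and complete the cover with empty regions. The loss is $4|V|$.

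Suppose the answer is no. Then some region contains both an image point and an obstacle. Its class has more than $m$ tuples and width at least 1, so the loss exceeds $m$. Since $n\le m|V|^{O(1)}$, taking $m$ to be a large enough power of $|V|$ gives the claimed gap. □

## 3. Partitions that Respect a Hierarchy

### 3.1. Rounding the Table

**Lemma 1** *It suffices to prove Theorem 1 when $k\ge2$, $n\ge2k$, and $T$ consists of distinct integer points of $[0,U)^d$ with $U=n^{O(1)}$.*

**Proof** If $n<2k$, there is only one k-partition. Otherwise, sort each attribute. For $g\ge0$, cut each axis at every gap longer than $g$ between consecutive values, and group the tuples by the resulting grid cells. Among 0 and the gap lengths, find the least $g$ for which this gives a k-partition. Binary search does so with $O(\log n)$ tests, each a linear-time radix sort.

If $g=0$, the partition has loss zero and we return it. This covers $k=1$. Otherwise

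$$g\le\mathrm{OPT}\le dn^2g.$$

The upper bound comes from the grid partition. For the lower bound, the preceding candidate leaves a non-empty cell with fewer than $k$ tuples, so some optimal class crosses a gap of length at least $g$.

Shrink every gap longer than $3dn^2g$ to that length, and translate each minimum to 0. Let $\tau=\varepsilon g/(16dn)$. Round each coordinate down to a multiple of $\tau$, using binary search. Then add $i\tau/n$ to the first coordinate of tuple $i$, for $0\le i<n$. In units of $\tau/n$, the points are now distinct and have polynomially bounded integer coordinates.

Shrinking increases no width. The later moves change any loss by at most $2d\tau n\le\varepsilon\,\mathrm{OPT}/8$, by (W3). So a $(1+\varepsilon/2)$-approximation for the new table has loss at most $(1+\varepsilon)\mathrm{OPT}<3dn^2g$ on the shrunk table. It crosses no shrunk gap, and therefore has the same loss on $T$. □

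We make these assumptions throughout Sections 3 and 4.

### 3.2. Hubs and Knots

Let $r_s(x)$ be the radius of the smallest ball about $x$ that contains $s$ points of $T$, and write $r=r_{2k}$. Note that $r_k\ge1$ and $|r(x)-r(y)|\le\|x-y\|$.

**Lemma 2** *In $O(n\log n)$ time we can compute a hub $h(x)\in T$ and an activation scale $a(x)$ for every $x\in T$, and disjoint subsets of $T$ called knots, such that:*

*(a) $\|x-h(x)\|\le a(x)$.*

*(b) For each $x$, at least $2k$ points $y$ have $h(y)=h(x)$ and $a(y)\le a(x)$.*

*(c) Each knot has fewer than $2k$ points, and $h$ and $a$ are constant on it.*

*(d) Each $S\subseteq T$ with $|S|\ge k$ either lies in a knot or has $a(x)\le2^{18}\operatorname{diam}S$ for all $x\in S$.*

**Proof** Let $t\ge1$ be a power of two. The *$t$-block* of $x$ is the union of the $3^d$ cells around $x$ in the grid of side $t$. It contains $B(x,t)$ and lies in $B(x,2t)$. Radix sorting finds all cell contents and adjacencies in $O(n)$ time for each of the $O(\log n)$ relevant values of $t$.

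For $s\in\{k,2k\}$, set $\rho_s(x)=2t$, where $t$ is least such that the $t$-block of $x$ has at least $s$ points. Then $r_s\le\rho_s<4r_s$. Write $\rho=\rho_{2k}$.

*Knots.* Call $x$ *tight* if $\rho_k(x)\le\rho(x)/256$. This implies $r_k(x)<r(x)/64$.

Suppose $x$ and $y$ are tight and $\|x-y\|\le r(x)/2$. Then $r(y)\le3r(x)/2$. The balls $B(x,r_k(x))$ and $B(y,r_k(y))$ lie in the open ball of radius $r(x)$ about $x$, which has fewer than $2k$ points. So they intersect, and

$$\|x-y\|\le \tfrac{5}{128}\,r(x)<r(x)/25. \tag{1}$$

By (1) and the Lipschitz property of $r$, the condition $\|x-y\|\le r(x)/2$ is an equivalence relation on tight points. Its classes are the knots, and each has fewer than $2k$ points. The knot of $x$ is exactly the set of tight points in its $(\rho(x)/16)$-block, so all knots are found in $O(n)$ time per scale.

Choose a representative in each knot. Let $\bar x$ be the representative of the knot of $x$; a point that is not tight represents itself. By (1), $\|x-\bar x\|\le\min(r(x),r(\bar x))/25$.

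*Hubs.* Scan the representatives in order of increasing $\rho$. Make $z$ a hub unless its $4\rho(z)$-block contains an earlier hub. Every representative $z$ thus records a hub $z'$, possibly itself, with $\|z-z'\|\le8\rho(z)$ and $\rho(z')\le\rho(z)$.

The *core* of a hub $z$ is $\{x:\|\bar x-z\|\le2\rho(z)\}$. Cores are disjoint, because a hub $z$ is more than $4\rho(z)$ from every earlier hub. Each $x\in B(z,r(z))$ has $r(x)\le2r(z)$ and hence lies in the core of $z$. So every core has at least $2k$ points. Hubs with equal $\rho$ are $4\rho$ apart, so each cell is scanned $O(1)$ times per scale when the cores are collected.

If $x$ is in the core of $z$, set $h(x)=z$ and $a(x)=16\rho(z)$. Otherwise let $h(x)$ be the hub recorded by $\bar x$, and set $a(x)=16\rho(\bar x)$. Part (b) holds for the points $y$ in the core of $h(x)$, and (c) is immediate. Part (a) follows from the triangle inequality, using $r(\bar x)\le3\rho(z)$ when $x$ is in the core of $z$.

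If $x$ is in the core of $z$, then $\rho(z)\le2\rho(\bar x)$. Otherwise $\rho(\bar x)\le\rho(z)/4$, and the hub recorded by $\bar x$ would be an earlier hub within $4\rho(z)$ of $z$. So in all cases

$$a(x)\le32\rho(\bar x)\le136\,r(x).$$

For (d), suppose some point of $S$ has $r\le1024\operatorname{diam}S$. Then all its points have $r\le1025\operatorname{diam}S$, and hence $a\le2^{18}\operatorname{diam}S$. If there is no such point, every $x\in S$ has $\rho_k(x)<4\operatorname{diam}S<\rho(x)/256$. These points are tight and pairwise equivalent, so $S$ lies in a knot. □

### 3.3. The Hierarchy

Fix an odd integer $q$ and a positive integer $b$, to be chosen later. Let $H$ be least with $2^H\ge qU$. A hierarchy is specified by a *shift* $\sigma\in\{0,\dots,q-1\}$ and an *offset* $\theta\in\{0,\dots,b-1\}$.

For $j\in\mathbb Z$, the level-$j$ grid has half-open cells of side $2^j$ and a vertex at $(\sigma2^H/q)(1,\dots,1)$. These grids are nested. For $j\ge H$, one cell contains $[0,U)^d$. For $j\le H$, the numbers $\sigma2^H/q$ modulo $2^j$ run through all multiples of $2^j/q$, since $q$ is odd. As in [6], this gives:

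**(G)** A subset of $[0,U)^d$ of diameter less than $2^j/q$ meets two level-$j$ cells for at most $d$ of the $q$ shifts.

**Label** A point $x$ is *active at level $j$* if $a(x)\le2^j$. Let $\operatorname{med}K$ be the coordinatewise lower median of a knot $K$. Define

$$\pi_j(x)=\begin{cases}h(x)&\text{if $x$ is active at level $j$},\\ \operatorname{med}K&\text{if $x$ is not active, lies in a knot $K$, and }\|x-\operatorname{med}K\|\le2^j,\\ x&\text{otherwise.}\end{cases}$$

The level-$j$ *label* of $x$ is the level-$j$ cell containing $\pi_j(x)$. Since $\|\pi_j(x)-x\|\le2^j$, points with the same label are within $3\cdot2^j$ of each other.

**Zone** A level-$j$ zone is a non-empty set consisting of all active points with a given label.

Labels have two useful properties.

**(Z)** A level-$j$ zone has at least $2k$ points, has diameter at most $3\cdot2^j$, and has a single label at each level $j'\ge j$. This follows from Lemma 2(b) and the nesting of the grids.

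**(K)** If $S$ lies in a knot $K$ and $|S|\ge k$, then $S$ has a single label at each level $j$ with $2^j\ge\operatorname{diam}S$. Indeed, $S$ is a strict majority of $K$, so its bounding box contains $\operatorname{med}K$. By Lemma 2(c), $\pi_j$ is then constant on $S$.

**Split Scale** Level $j$ is *major* if $j\equiv\theta\pmod b$. For $|S|\ge2$, let $\lambda(S)=2^j$, where $j$ is the highest major level at which $S$ has more than one label. The function $\lambda$ is monotone, and $\lambda(S\cup S')=\max(\lambda(S),\lambda(S'))$ when $S$ and $S'$ intersect. Put

$$\Lambda(\mathcal S)=\sum_{S\in\mathcal S}|S|\,\lambda(S).$$

### 3.4. Bounds on the Split Scale

A class with $\lambda(S)$ much smaller than $w(S)$ can be described accurately by coarse pieces of the hierarchy. The next theorem shows that some near-optimal partition has this property on average.

**Theorem 3** *For every $0<\gamma\le1$ there are $q$ and $b$, depending only on $d$ and $\gamma$, with the following property. For every table as in Lemma 1, some choice of $(\sigma,\theta)$ admits a k-partition $\mathcal S$ with*

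$$L(\mathcal S)\le(1+\gamma)\mathrm{OPT}\qquad\text{and}\qquad\Lambda(\mathcal S)\le\gamma\,\mathrm{OPT}.$$

**Proof** Fix an optimal partition with class sizes in $[k,2k-1]$, and call its classes *original*. We identify the original classes that are badly placed, and then repair them one scale at a time.

*Bad classes.* For an original class $S$, fix a point $x_S\in S$. Let its *rank* $j_S$ be least with $2^{j_S}\ge2^{18}\operatorname{diam}S$, and let $J_S$ be the least major level that is at least $j_S$. Then

$$\sum_S|S|\,2^{j_S}\le2^{19}\,\mathrm{OPT}. \tag{2}$$

Call $S$ *loose* if all its points are active at level $j_S$. By Lemma 2(c,d), an original class that is not loose lies in a knot and has no point active at any level up to $j_S$.

Call $S$ *bad* if it is loose and $B(x_S,6\cdot2^{j_S})\cap[0,U)^d$ meets two cells of level $J_S$. Otherwise call it *good*.

Choose $(\sigma,\theta)$ uniformly at random. Then $J_S-j_S$ is uniform on $\{0,\dots,b-1\}$, so the expectation of $2^{J_S-b}$ is at most $2^{j_S}/b$. By (G), $S$ is bad with probability at most

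$$\beta=\frac{\log_2(24q)}b+\frac dq.$$

Define

$$\Phi_0=\sum_{S\text{ bad}}|S|\,2^{j_S},\qquad\Psi=\sum_S|S|\,2^{J_S-b}.$$

By (2), we can fix $(\sigma,\theta)$ so that

$$\Phi_0+\Psi\le2^{20}\beta\,\mathrm{OPT}. \tag{3}$$

*The repair procedure.* Let $\kappa\ge6$ be an integer. Each current class has a rank, and may have an *origin*, which is an original class of the same rank. Initially each class is its own origin. A class keeps its rank and origin unless stated otherwise, and so do both halves of a split class.

For each integer $j$ from the lowest original rank to the highest, perform the following step. All zones in it are level-$j$ zones.

1. Dissolve every class of rank $j$ whose origin is bad. Its points become *orphans*. Call a remaining class *small* if its rank is at most $j+\kappa$, and *large* otherwise. A zone is *exposed* if it has no point of a small class.

2. Exchange orphans with points of large classes, so that each exposed zone has either no orphans or at least $k$. In an exchange, the orphan joins the large class and the other point becomes an orphan. We show below that this can be done using only zones that already contain orphans, and exchanging only points at distance at most $48\cdot2^j$.

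3. In each zone with at least $k$ orphans, divide the orphans into new classes of sizes in $[k,2k-1]$, with rank $j$ and no origin.

4. Each other zone with orphans is not exposed. In each, fix a point $y$ that belonged to a small class at the end of part 1. Then, one zone at a time, add the orphans to the class containing $y$. If its rank is below $j$, raise it to $j$ and discard its origin. If it now has at least $2k$ points, split it into two classes of at least $k$.

Between steps, all classes have sizes in $[k,2k-1]$. At the start of step $j$, every class of rank at least $j$ has an origin. We prove the following by induction on $j$, together with the claim in part 2.

**(A)** At the start of step $j$, let $C$ have rank $j$ and origin $S$. Then $C\subseteq B(x_S,5\cdot2^j)$. If $S$ is loose, all points of $C$ are active at level $j$. If $S$ is good, then $\lambda(C)\le2^{J_S-b}<2^j$.

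**(B)** After step $j$, every class $C$ of rank $i\le j$ has $\operatorname{diam}C\le16\cdot2^i$ and $\lambda(C)\le2^i$.

*Proof of (A).* A class of rank $j$ takes part in exchanges only at steps $i<j-\kappa$. Additions at a step $i<j$ bring in only points within $3\cdot2^i$ of the class as it stood before that step. So every point of $C$ is within

$$48\cdot2^{j-\kappa}+3\cdot2^j\le4\cdot2^j$$

of $S$. This gives the first claim. Points gained at step $i$ are active at level $i$, which gives the second.

Suppose $S$ is good and loose. The hubs of the points of $C$ lie in $B(x_S,6\cdot2^j)$, and hence in one cell of level $J_S$. So $C$ has a single label at each level from $J_S$ upward.

Suppose $S$ is not loose. Step $i$ changes only classes that contain a point active at level $i$, so $C=S$. Now (K) gives the same conclusion. In both cases $\lambda(C)\le2^{J_S-b}$.

*The exchanges.* By (A), every orphan lies in a zone. For a bad $S$ of rank $j$, let $\mathcal Z(S)$ be the set of zones containing orphans from classes of origin $S$. There are at least $k$ such orphans, and their hubs lie in $B(x_S,6\cdot2^j)$. Hence

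$$|\mathcal Z(S)|\le13^d. \tag{4}$$

All these zones lie in $B(x_S,8\cdot2^j)$.

Choose a maximal collection of such classes $S$ with pairwise disjoint sets $\mathcal Z(S)$. Each chosen $\mathcal Z(S)$ starts a *group*. Any other zone with orphans belongs to some $\mathcal Z(S')$ that shares a zone with a chosen $\mathcal Z(S)$, and we place it in one such group. The group of $S$ lies in $B(x_S,24\cdot2^j)$, so it has diameter at most $48\cdot2^j$.

Consider a group with $o\ge k$ orphans, of which $e$ lie in exposed zones. If $e=0$, there is nothing to do. Otherwise let $t=\max(k,e)\le o$. The exposed zones of the group contain at least $t$ points, by (Z).

Select $t$ of these points by filling the exposed zones one after another. If the last zone used gets $s<k$ selected points, it is not the first zone, and we transfer $k-s$ selections to it from the previous one. That zone was full and has at least $2k$ points, so it keeps at least $k$ selections. Also select $o-t\le o-e$ of the orphans in the other zones of the group.

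The selected points that are not orphans belong to large classes. They are as numerous as the unselected orphans. Pair the two sets and exchange them. This carries out part 2.

*Proof of (B).* A class of rank below $j$ after the step was not changed by it. A class of rank $j$ lies either in a zone, or in the union of a small class $C_0$ from the end of part 1 with the zones that meet $C_0$. Here $C_0$ either has rank below $j$, or has rank $j$ and a good origin. By induction and (A), $\operatorname{diam}C_0\le10\cdot2^j$ and $\lambda(C_0)\le2^j$. By (Z), adding the zones increases the diameter by at most $6\cdot2^j$ and keeps $\lambda\le2^j$.

*The cost.* Mark the bad original classes, and mark every class produced by part 3 or 4. Let $\Phi$ be the sum of $|C|\,2^{\operatorname{rank}C}$ over marked classes, plus $2^j$ for each orphan during step $j$. Initially $\Phi=\Phi_0$, and parts 1–3 leave $\Phi$ unchanged.

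An addition in part 4 involves fewer than $3k$ points, of rank at most $j+\kappa$. It raises $\Phi$ by at most $3k\,2^{j+\kappa}$. By (4), step $j$ has at most $13^d$ additions for each bad original class of rank $j$. So at the end

$$\Phi\le4\cdot13^d\,2^\kappa\,\Phi_0. \tag{5}$$

Let $\mathcal S$ be the final partition. By (B) and (W2), its marked classes contribute at most $16d\,\Phi$ to $L$ and at most $\Phi$ to $\Lambda$.

An unmarked class $C$ comes from a good original class $S$ by exchanges alone, all made before step $j_S$. Hence $|C|=|S|$. By (W3), $w(C)\le w(S)+96d\,2^{j_S-\kappa}$, and by (A), $\lambda(C)\le2^{J_S-b}$. Using (2),

$$L(\mathcal S)\le(1+96d\,2^{19-\kappa})\,\mathrm{OPT}+16d\,\Phi,\qquad\Lambda(\mathcal S)\le\Psi+\Phi.$$

Choose $\kappa$ so that $96d\,2^{19-\kappa}\le\gamma/2$. Then choose $q$, and finally $b$, so that $2^{26}d\,13^d2^\kappa\beta\le\gamma/2$. The theorem follows from (3) and (5). □

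## 4. A Bottom-Up Partitioning Algorithm

Each choice of $(\sigma,\theta)$ defines a tree. A *node* at major level $j$ is a maximal set of points whose labels agree at each major level $j'\ge j$. The root is at the lowest major level that is at least $H$. The leaves are at the highest major level that is at most $-2$, and are single points. There are $O(\log n)$ levels.

For a node $v$ at level $j$, write $T_v$ for its points, $n_v=|T_v|$, $\ell_v=2^j$ and $W_v=3d\,\ell_v$. Then $w(T_v)\le W_v$. The children of $v$ have distinct labels at level $j-b$, so there are at most $\Delta=(3\cdot2^b+3)^d$ of them. For a set $F$ of children, let $T_F$ be the union of their points.

**Offer** A *partial solution* at $v$ with *export* $t$ sets aside $t$ points of $T_v$ and gives a k-partition of the rest, which may be empty. An *offer* is a pair $(I,c)$ of an integer interval and a cost. It is *valid* if, for each $t\in I$, some partial solution with export $t$ has loss at most $c$.

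**Plan** A plan at $v$ consists of an offer $(I_u,c_u)$ of each child $u$, a family $\mathcal F$ of non-empty sets of children, and nonnegative integers $e(u)$ and $f(u,F)$ for $u\in F\in\mathcal F$. They must satisfy

$$\sum_{u\in F}f(u,F)\ge k\quad\text{for each }F,\qquad e(u)+\sum_{F\ni u}f(u,F)\in I_u\quad\text{for each }u.$$

The *export* of the plan is $\sum_ue(u)$, and its *cost* is

$$\sum_uc_u+\sum_{F\in\mathcal F}w(T_F)\sum_{u\in F}f(u,F).$$

A plan forms one class for each $F$, from points that the children set aside. If the children's offers are valid, it gives a partial solution with the stated export and with loss at most its cost.

Fix $0<\gamma\le1/2$ and put $\delta=\gamma/(\lceil\log_2(k/\gamma)\rceil+2)$. Let $E_v$ consist of $0$, $k-1$, $n_v\bmod k$, and all numbers $\lfloor(1+\delta)^i\rfloor<k$ for $i\ge0$. Figure 1 shows the algorithm. We run it for all $qb$ choices of $(\sigma,\theta)$ and keep the best result.

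```
for each node v, children before parents:
  add the FULL offer ({n_v}, 0)
  if n_v ≥ k:
    for each t in E_v:
      c ← least cost of a plan whose export t' satisfies
            t' ≤ t and ⌊(n_v − t')/k⌋ = ⌊(n_v − t)/k⌋
      if there is such a plan, add the EXACT offer ({t}, c)
    c ← minimum over all plans of cost + (export + 5k)·W_v
    add the FLEXIBLE offer ([0, n_v − k], c)
return the solution for the root's exact offer with t = 0
```

**Figure 1. Bottom-up algorithm for relaxed multidimensional partitioning**

**Lemma 3** *Every offer is valid.*

**Proof** We use induction up the tree. Full offers are clearly valid.

For an exact offer, the plan gives at most $\lfloor(n_v-t)/k\rfloor$ classes on $n_v-t'$ points. So $t-t'$ further points can be set aside while every class keeps at least $k$.

For a flexible offer, take the solution given by the plan, with export $t'$ and all class sizes below $2k$. If $t'\ge k$, make the exported points a class. If $0<t'<k$, add them to any class. This adds at most $(t'+2k)W_v$ to the loss.

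Split again to sizes below $2k$, and set aside $t\le n_v-k$ points, emptying one class at a time. At most one non-empty class falls below $k$ points. Since at least $k$ points remain, it can be merged with another class, at extra loss at most $3kW_v$. □

### 4.1. Bounds on Quality

**Theorem 4** *For every k-partition $\mathcal S$, the algorithm in Figure 1 returns a k-partition of loss at most*

$$\frac{1+36d\gamma}{1-\gamma}\,\bigl(L(\mathcal S)+42d\,\Lambda(\mathcal S)\bigr).$$

**Proof** For $S\in\mathcal S$, its *home* is the lowest node containing it. Let $F_S$ be the set of children of the home that meet $S$. These children have scale $\lambda_S=\lambda(S)$. Define the *price* $p_S=w(S)+42d\lambda_S$. By (W3),

$$w(T_{F_S})\le w(S)+6d\lambda_S=p_S-36d\lambda_S. \tag{6}$$

We visit the nodes bottom-up, choose an offer at each, and sometimes move points between classes. The home of $S$ and the data $F_S,\lambda_S,p_S$ stay fixed. We maintain $S\subseteq T_{F_S}$ and $|S|\ge k$.

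When $v$ is visited, its *exports* are the points of $T_v$ whose class has its home strictly above $v$. Let $t_v$ be their number. If $t_v=n_v$, choose the full offer. Otherwise some class has its home in the subtree of $v$, so $t_v\le n_v-k$. If $t_v=0$, choose the exact offer for 0. In the remaining cases, let $p_v$ be the least price of a class containing an export of $v$.

1. If $t_v\ge k$, choose the flexible offer.
2. If $t_v<k$ and $p_v\ge k\ell_v/\gamma$, choose the flexible offer.
3. If $t_v<k$ and $p_v<k\ell_v/\gamma$, choose the exact offer for the least $t^+\in E_v$ with $t^+\ge t_v$.

In case 3, $t^+\le(1+\delta)t_v$. Also $\lfloor(n_v-t^+)/k\rfloor=\lfloor(n_v-t_v)/k\rfloor$, because $E_v$ contains $n_v\bmod k$ and $k-1$. So the classes with homes in the subtree can spare $t^+-t_v$ points. Move these points to a class $S$ of price $p_v$ that contains an export of $v$. Since $S$ already meets $T_v$, the inclusion $S\subseteq T_{F_S}$ is preserved.

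Let $\widehat S$ be the contents of $S$ when the visit to its home begins. Until then, $S$ only gains points.

When the visit to $v$ begins, each child's export count is what it was at the end of that child's visit, and so lies in the interval of its chosen offer. These offers and the classes with home $v$ define a plan with export $t_v$, once classes with equal $F_S$ are combined. By induction and (6), every chosen offer exists, and the one at the root costs at most

$$\sum_S|\widehat S|\,(p_S-36d\lambda_S)+\sum_{v\text{ in case 1 or 2}}(t_v+5k)W_v. \tag{7}$$

Call a pair $(x,S)$ with $x\in\widehat S$ a *ticket*. It *passes* $v$ if $x\in T_v$ and $v$ is strictly below the home of $S$. A ticket passes at most one node per level, each with $\ell_v\le\lambda_S$. The $t_v$ exports of $v$ give distinct tickets that pass $v$, each of price at least $p_v$. Let $M=\sum_S|\widehat S|\,p_S$.

In case 1, the term in the second sum of (7) is at most $18d\,\ell_vt_v$. Charge $18d\,\ell_v$ to the ticket of each export. Summing a geometric series, a ticket receives at most $36d\lambda_S$ in all.

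In case 2, the term is at most $18dk\ell_v$. Charge it to the ticket of one export. A ticket is charged in this way only where $k\ell_v\le\gamma p_S$, so it receives at most $36d\gamma p_S$. Hence (7) is at most $(1+36d\gamma)M$.

It remains to bound $M$. Using the original class sizes, let $M_0=\sum_S|S|\,p_S=L(\mathcal S)+42d\,\Lambda(\mathcal S)$. Only case 3 adds points to classes, so

$$M-M_0\le\delta\sum_{v\text{ in case 3}}t_vp_v\le\delta\sum_{(x,S)}\ \sum_{v\text{ passed by }(x,S)}\min\!\Bigl(p_S,\frac{k\ell_v}\gamma\Bigr).$$

In the inner sum, the $\ell_v$ are distinct powers of two, each at most $p_S$. That sum is therefore at most $(\lceil\log_2(k/\gamma)\rceil+2)p_S$. Thus $M-M_0\le\gamma M$, and Lemma 3 completes the proof. □

### 4.2. Scalability

The tree and its bounding boxes take $O(n)$ time per level, by radix sorting the labels. A node with $n_v<k$ takes constant time. Every node has $O(\delta^{-1}\log k)=O(\log^2k)$ offers.

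Fix the children's offers and the family $\mathcal F$. Each minimization in Figure 1 is then a transportation problem with a constant number of variables and constraints. Its polytope is bounded and has integer vertices, so enumerating the vertices solves it in constant time. There are constantly many families $\mathcal F$. A node with $n_v\ge k$ therefore takes time

$$O\bigl((\log k)^{2\Delta+2}\bigr)=O(k),$$

with a constant that depends only on $d$ and $\gamma$. Each level has at most $n/k$ such nodes, so it takes $O(n)$ time.

To recover the partition, store the plan behind each offer. A top-down pass fixes each node's offer and export count. A bottom-up pass then performs the constructions of Lemma 3, in $O(n_v)$ time per node.

**Proof of Theorem 1** Apply Lemmas 1 and 2, and run the algorithm for all $qb=O(1)$ hierarchies. This takes $O(n\log n)$ time. By Theorems 3 and 4, the best result has loss at most

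$$\frac{(1+36d\gamma)(1+\gamma+42d\gamma)}{1-\gamma}\,\mathrm{OPT}.$$

Take $\gamma$ to be a sufficiently small constant multiple of $\varepsilon/d$. □

## 5. Workload-Driven Anonymization

LeFevre et al. [16] ask for algorithms that optimize an anonymization for a given weighted query workload. Our results give a positive answer for threshold queries under one natural error measure, and a negative answer for general workloads.

**Uncertainty** Consider the query `COUNT(*) WHERE` $X_i\le c$. A class contributes either all or none of its tuples, unless its range on $X_i$ satisfies $\min\le c<\max$. The *uncertainty* of the query is the number of tuples in classes of the latter kind. It is the gap between the upper and lower counts obtained from the published ranges.

**Theorem 5** *(a) Fix $d$ and $\varepsilon>0$. Given $m$ single-attribute threshold queries with nonnegative weights, a k-partition whose weighted uncertainty is within $1+\varepsilon$ of the minimum can be found in $O((n+m)\log(n+m))$ time.*

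*(b) Let $d=4$ and $k=3$, with integer attributes. Estimate counts by spreading each class uniformly over the integer points of its box. Given COUNT queries with equality predicates on all four attributes, it is NP-hard to decide whether some anonymization answers them all exactly, in either the strict or the relaxed model.*

**Proof** For (a), replace each value $z$ of $X_i$ by the total weight of the queries on $X_i$ with threshold below $z$. The weighted uncertainty of a partition equals its loss on the new table, with $N$ the sum of the side lengths. Apply Theorem 1.

For (b), take the image of $V$ from Theorem 2 as the table, with one query for each obstacle. Every true answer is zero. Every estimate is zero exactly when no box contains an obstacle, that is, when all classes are connected triples. As shown there, such a partition is strict. □

By (b), the minimum weighted absolute error of a general workload cannot be approximated within any factor in polynomial time, unless P = NP.

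## 6. Related Work

The strict and relaxed models are due to LeFevre et al. [16]. Range-based measures of loss appear in Iyengar [14] and Xu et al. [18]. Ghinita et al. [11] solve the one-dimensional problem and extend it heuristically through space-filling curves.

The closest approximation results are the following. Aggarwal et al. [1] give a constant factor for cellular clustering, which charges each cluster its size times its radius. By (W2), this yields a ratio $O(d)$ for our problem. For generalization measures, a graph-based method gives $O(k)$ [2], and a set-cover method gives $O(\log k)$ in time exponential in $k$ [12]. Y. Du et al. [10] give dimension-dependent ratios for a perimeter-based measure under local recoding.

Other versions of the problem behave differently. Cell suppression over unbounded alphabets is APX-hard with three attributes [4]. Minimizing the largest class of a rectangular partition is hard to approximate within some constant in the plane [9].

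Several of our tools are borrowed. Shifted grids come from Hochbaum and Maass [13] and Arora [3], and the deterministic shifts from Chan [6]. Greedy selection by local radius follows Mettu and Plaxton [17]. Kolliopoulos and Rao [15] adapt a dissection to a clustering problem. Cohen-Addad, Feldmann and Saulpic [8] handle badly cut points by moving them to nearby centers.

Cohen-Addad [7] treats k-median with upper bounds on cluster sizes, obtaining a polynomial-time scheme in the plane and a quasi-polynomial one in doubling metrics. In our problem, moving one point can raise the cost of a whole class, and each class must keep $k$ points. The knots, the exchanges with larger classes, and the flexible offers are designed to meet these two difficulties.

## 7. Conclusion and Future Work

For a fixed number of numeric attributes, relaxed multidimensional k-anonymization can be solved to within any fixed factor $1+\varepsilon$ in $O(n\log n)$ time, for all $k$. In the strict model, with duplicates and four attributes, no comparable guarantee is possible unless P = NP. The two models therefore differ sharply once quality is measured by the published ranges.

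The most pressing question is whether the dependence on $d$ and $\varepsilon$ can be made practical. Our proofs also leave open the strict model on tables without duplicates, the publication of means in place of ranges, and constraints on sensitive attributes such as $\ell$-diversity.

## References

[1] G. Aggarwal, T. Feder, K. Kenthapadi, S. Khuller, R. Panigrahy, D. Thomas, and A. Zhu. Achieving anonymity via clustering. In *PODS*, 2006.

[2] G. Aggarwal, T. Feder, K. Kenthapadi, R. Motwani, R. Panigrahy, D. Thomas, and A. Zhu. Approximation algorithms for k-anonymity. *Journal of Privacy Technology*, 2005.

[3] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5), 1998.

[4] S. Beretta, P. Bonizzoni, G. Della Vedova, R. Dondi, and Y. Pirola. Parameterized complexity of the k-anonymity problem. arXiv:0910.3148, 2009.

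[5] R. van Bevern, R. Bredereck, L. Bulteau, J. Chen, V. Froese, R. Niedermeier, and G. Woeginger. Partitioning perfect graphs into stars. *Journal of Graph Theory*, 2017. arXiv:1402.2589, Section 6.

[6] T. Chan. Approximate nearest neighbor queries revisited. *Discrete & Computational Geometry*, 20(3), 1998.

[7] V. Cohen-Addad. Approximation schemes for capacitated clustering in doubling metrics. In *SODA*, 2020.

[8] V. Cohen-Addad, A. Feldmann, and D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *Journal of the ACM*, 68(6), 2021.

[9] W. Du, D. Eppstein, M. Goodrich, and G. Lueker. On the approximability of geometric and geographic generalization and the min-max bin covering problem. In *WADS*, 2009.

[10] Y. Du, T. Xia, Y. Tao, D. Zhang, and F. Zhu. On multidimensional k-anonymity with local recoding generalization. In *ICDE*, 2007.

[11] G. Ghinita, P. Karras, P. Kalnis, and N. Mamoulis. Fast data anonymization with low information loss. In *VLDB*, 2007.

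[12] A. Gionis and T. Tassa. k-Anonymization with minimal loss of information. *IEEE Trans. on Knowledge and Data Engineering*, 21(2), 2009.

[13] D. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1), 1985.

[14] V. Iyengar. Transforming data to satisfy privacy constraints. In *ACM SIGKDD*, 2002.

[15] S. Kolliopoulos and S. Rao. A nearly linear-time approximation scheme for the Euclidean k-median problem. *SIAM Journal on Computing*, 37(3), 2007.

[16] K. LeFevre, D. DeWitt, and R. Ramakrishnan. Mondrian multidimensional k-anonymity. In *ICDE*, 2006.

[17] R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32(3), 2003.

[18] J. Xu, W. Wang, J. Pei, X. Wang, B. Shi, and A. Fu. Utility-based anonymization using local recoding. In *ACM SIGKDD*, 2006.
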